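\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Exact Counts of Inverses of Stieltjes Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse of a Stieltjes transform $G_\mu$ may take several values. For compactly supported measures with piecewise Sobolev densities, Chen and Olver bounded their number by half the number of times a horizontal line can meet the density. We replace this bound by identities that need neither smoothness nor compact support. If $\mu-y\dd x$ changes sign finitely often, we count the solutions of $G_\mu(z)=\zeta$ exactly for every $\zeta$ with $|\im\zeta|=\pi y>0$. For an arbitrary finite positive measure, we determine the supremum over $\zeta$ of the number of solutions in terms of explicit integrals along the real line.
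\end{abstract}

\section{Introduction}

Let $\mu$ be a non-zero finite positive Borel measure on $\R$ with support $\Gamma$, and let $\rho$ be the density of its absolutely continuous part. Its Stieltjes and Hilbert transforms are
\[
G(z)=\int\frac{\dd\mu(t)}{z-t}\quad(z\in\C\setminus\Gamma),
\qquad
H(x)=\lim_{\eta\downarrow0}\int_{|t-x|>\eta}\frac{\dd\mu(t)}{x-t},
\]
the latter wherever the limit exists. We write $n(\zeta)$ for the number of solutions of $G(z)=\zeta$, counted with multiplicity, and call $V(\mu)=\sup_{\zeta\in\C}n(\zeta)$ the \emph{valence}.

Free additive convolution is linearised by $G^{-1}(\zeta)-1/\zeta$ \cite{Voiculescu}, and the algorithm of Olver and Nadakuditi \cite{ON} computes it by inverting $G$. To find all inverses with a contour integral method, one needs to know how many there can be. Chen and Olver \cite[Theorems 3.7, 4.3 and 4.4]{CO} proved the \emph{horizontal line test}
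\begin{equation}\label{eq:CO}
V(\mu)\le\frac12\sup_{y>0,\ y\notin S}C(y).
\end{equation}
Here $C(y)$ is the number of components in which the line of height $y$ meets the graph of $\rho$, with jumps filled in, and $S$ is any nowhere dense set. Their measures are absolutely continuous and compactly supported. The density is of class $W^{1,p}$, $p>1$, apart from possible jumps or blow-up at the ends of finitely many intervals. They point out that \eqref{eq:CO} is not sharp: it gives $2$ for the arcsine law, whose valence is $1$.

Criteria of this type go back to the study of functions convex in one direction; see Umezawa \cite{Umezawa}. The case $V(\mu)=1$ was characterised through Loewner chains by Bauer \cite{Bauer} and by Franz, Hasebe and Schlei{\ss}inger \cite{FHS}, who also treat unimodal laws. For higher valence, \eqref{eq:CO} is the closest result known to us.

In this paper we obtain equalities in place of \eqref{eq:CO}. Write $\zeta=s-\I\pi y$ with $y>0$. Suppose first that $\mu-y\dd x$ is non-negative on $k$ disjoint intervals $[a_j,b_j]$ and non-positive elsewhere, with $k$ minimal. We prove that, for every real $s$,
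\begin{equation}\label{eq:intro}
n(\zeta)=k-\#\{j:H(a_j)\ge s\}-\#\{j:H(b_j)\le s\}-\sum_{x\in\R}d(x),
\end{equation}
where endpoints that are atoms of $\mu$ are not counted. The explicit integers $d(x)\ge0$ vanish unless $\mu$ is tangent to the level $y$ at $x$, in a sense defined below, and $H(x)=s$. Dropping the last three terms gives \eqref{eq:CO} with all of its hypotheses removed. Keeping them gives a necessary and sufficient interlacing condition for $V(\mu)\le N$. That condition applies whenever \eqref{eq:CO} gives a finite bound, and to every density of bounded variation.

A rough measure may cross a level infinitely often. For every $\mu$ and every $y>0$ we prove that
\[
\int_\R n(s-\I\pi y)\dd s=\int_\R\Theta_y(x)\dd x,
\qquad
\Theta_y(x)=\min_{\pm}\int\frac{\dd(\mu-y\dd t)^{\pm}(t)}{(x-t)^2}.
\]
A weighted form of this identity either shows that $n$ is unbounded on the line $\im\zeta=-\pi y$, or recovers $n$ almost everywhere on that line from $\rho$, $H$ and $\Theta_y$. In both cases it gives the supremum of $n$ on the line. It therefore determines $V(\mu)$ with no assumption on $\mu$.

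Section~\ref{sec:prelim} collects standard facts. Section~\ref{sec:finite} proves \eqref{eq:intro} and the interlacing condition, and Section~\ref{sec:general} treats arbitrary measures. Section~\ref{sec:examples} shows that the Hilbert transform in \eqref{eq:intro} cannot be replaced by information on the shape of the density, and computes the valence in the examples where \cite{CO} found the bound insufficient.

\begin{remark}
Several ingredients are classical. For a compactly supported H\"older density, and $\zeta$ off the boundary curve of $G$, the number $n(\zeta)$ is a winding number, as in \cite[Proposition 3.3]{CO}. In that case \eqref{eq:intro} is its evaluation by signed crossings. In general we use the factorisation of generalised Nevanlinna functions \cite{DHS,DLLS} and Langer's description of their real zeros \cite{Langer}; see \cite{HW} for products of such functions with rational functions. Proposition~\ref{prop:factor} and statement \eqref{eq:langer} are instances of that theory, and we include direct proofs. Counting preimages by a Riesz measure, as in Section~\ref{sec:general}, is the idea behind Stanton's formula \cite{ESS} for the Nevanlinna counting function. The semicircular mean used there comes from Carleman's formula.
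\end{remark}

\section{Preliminaries}\label{sec:prelim}

We use the following properties of $G$ without comment; see \cite{CMR} for background. It commutes with complex conjugation, maps the upper half-plane $\C^+$ into the lower half-plane $\C^-$, and satisfies $G(\I T)\to0$ as $T\to\infty$. As $\eps\downarrow0$, we have $\I\eps G(x+\I\eps)\to\mu(\{x\})$ for every $x\in\R$, and
\[
G(x+\I\eps)\to G^+(x):=H(x)-\I\pi\rho(x)\quad\text{for almost every }x.
\]

A \emph{Herglotz function} is an analytic function $h$ on $\C^+$ with $\im h\ge0$. The next lemma is read off from the Nevanlinna integral representation.

\begin{lemma}\label{lem:herglotz}
A Herglotz function $h$ satisfies $h(\I T)=O(T)$ as $T\to\infty$. If $h$ is not a real constant, then it has no zeros, and for every $x\in\R$,
\[
\lim_{\eps\downarrow0}\I\eps\,h(x+\I\eps)\in(-\infty,0],
\qquad
\lim_{\eps\downarrow0}\frac{\im h(x+\I\eps)}{\eps}\in(0,\infty].
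\]
\end{lemma}

For a \emph{level} $y>0$ we put
\[
n_y(s)=n(s-\I\pi y),\qquad V_y=\sup_{s\in\R}n_y(s),\qquad \sigma=\mu-y\dd x=\sigma^+-\sigma^-,
\]
where $\sigma^\pm$ are the mutually singular positive and negative parts of $\sigma$. All solutions counted by $n_y$ lie in $\C^+$. The following lemma plays the role of \cite[Lemma 3.6 and Proposition 4.2]{CO}.

\begin{lemma}[Semicontinuity]\label{lem:lsc}
The function $n$ is lower semicontinuous, and $V(\mu)=\sup_{y\in D}V_y$ for every dense set $D\subset(0,\infty)$. If $\mu_l\to\mu$ weakly, then $V(\mu)\le\liminf_l V(\mu_l)$.
\end{lemma}

\begin{proof}
Since $G$ is nowhere locally constant, the set $\{n\ge N\}$ is open by Rouch\'e's theorem. It is symmetric about $\R$, so if it is non-empty it meets a line $\im\zeta=-\pi y$ with $y\in D$. Weak convergence gives locally uniform convergence of the transforms on $\C^+$, and the last claim follows from Hurwitz's theorem.
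\end{proof}

\section{Counts of inverses at levels with finitely many crossings}\label{sec:finite}

We first define crossings in a way that makes sense for any measure.

\begin{definition}[Excursions and contact points]
Let $k(y)$ be the least number of disjoint compact intervals $[a_j,b_j]$, possibly single points, such that $\sigma^+$ is concentrated on their union and $\sigma^-$ on its complement. Put $k(y)=\infty$ if there is no such finite family. Otherwise fix a minimal family, ordered from left to right, and call its members the \emph{excursions}. Set
\[
A_j=H(a_j),\qquad B_j=H(b_j),
\]
except that $A_j=-\infty$ if $a_j$ is an atom of $\mu$, and $B_j=+\infty$ if $b_j$ is an atom. The \emph{contact set} is
\[
Z_y=\Big\{x\in\R:\int\frac{\dd|\sigma|(t)}{(x-t)^2}<\infty\Big\}.
\]
\end{definition}

By minimality, a one-point excursion is an atom. If $\mu$ has a $C^1$ density near $x$, then $x\in Z_y$ forces $\rho(x)=y$ and $\rho'(x)=0$. Contact points are thus points of tangency. Until Theorem~\ref{thm:count} is proved, we fix $y$ with $k=k(y)<\infty$.

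\begin{lemma}\label{lem:endpoints}
\begin{enumerate}
\item[(i)] If $\int_{|t-x|\le1}|x-t|^{-1}\dd|\sigma|(t)<\infty$, in particular if $x\in Z_y$, then $H(x)$ is finite and $G(x+\I\eps)\to H(x)-\I\pi y$ as $\eps\downarrow0$.
\item[(ii)] $A_j$ exists in $[-\infty,\infty)$ and $B_j$ exists in $(-\infty,\infty]$. When one of these values is finite, the hypothesis of (i) holds at the corresponding endpoint $x$. When it is infinite, $|G(x+\I\eps)|\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $r>0$ and let $E=\int_{|t-x|>r}(x-t)^{-1}\dd\mu(t)$. Since $\int_{x-r}^{x+r}(x+\I\eps-t)^{-1}\dd t\to-\I\pi$, and since $(x-t)^{-1}$ is odd about $x$, we have
\[
G(x+\I\eps)+\I\pi y=\int_{|t-x|\le r}\frac{\dd\sigma(t)}{x+\I\eps-t}+E+o(1),
\qquad
H(x)=\lim_{\eta\downarrow0}\int_{\eta<|t-x|\le r}\frac{\dd\sigma(t)}{x-t}+E.
\]
Part (i) follows by dominated convergence.

Part (ii) is clear at an atom. At any other endpoint $x$, and for small $r$, the measure $(x-t)\dd\sigma(t)$ has one sign on $[x-r,x+r]$: it is non-positive if $x=a_j$ and non-negative if $x=b_j$. By monotone convergence, $H(x)$ exists in the stated range and equals $\lim\re G(x+\I\eps)$. It is finite exactly when the hypothesis of (i) holds.
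\end{proof}

The boundary values of $G$ need not form a curve, so we use a factorisation in place of the argument principle. We start with rational functions.

\begin{lemma}\label{lem:rational}
Let $F\not\equiv0$ be a real rational function with $F(z)=O(z^{2k})$ at infinity, whose finite poles are real and simple with negative residues. Then $F=qh$, where $h$ is a Herglotz function and $q$ is a polynomial of degree at most $2k$ that is non-negative on $\R$.
\end{lemma}

\begin{proof}
The points where $F$ changes sign cut $\R$ into finitely many open intervals. Consider those intervals $J$ on which $F\le0$. At a pole, $F$ passes from $+\infty$ to $-\infty$. Hence every pole is the left endpoint of some $J$, and every finite right endpoint is a zero of $F$. Define
\[
h_J(z)=\frac{z-v}{z-u},\qquad z-v,\qquad\frac1{u-z},\qquad-1
\]
for $J=(u,v)$, $(-\infty,v)$, $(u,\infty)$, $\R$ respectively, and let $h=\prod_Jh_J$. For $z\in\C^+$, the argument of $h_J(z)$ is the angle subtended by $J$ at $z$. These angles sum to at most $\pi$, so $h$ is a Herglotz function. The quotient $q=F/h$ has no finite poles and is non-negative on $\R$. Its degree is even, and is at most $2k+1$ because $1/h=O(z)$.
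\end{proof}

For $\zeta=s-\I\pi y$ we now put
\[
p(z)=\prod_{j=1}^k(z-a_j)(z-b_j),\qquad F(z)=p(z)\big(G(z)-\zeta\big).
\]

\begin{proposition}\label{prop:factor}
On $\C^+$ we have $F=qh$, where $q$ is a polynomial of degree exactly $2k$ that is non-negative on $\R$, and $h$ is a Herglotz function that is not a real constant.
\end{proposition}

\begin{proof}
Locally uniformly on $\C^+$,
\[
G(z)-\zeta=\lim_{R\to\infty}\int_{[-R,R]}\frac{\dd\sigma(t)}{z-t}-s.
\]
We have $p\le0$ on the support of $\sigma^+$ and $p\ge0$ on the support of $\sigma^-$. Approximate the restrictions of $\sigma^\pm$ to $[-R,R]$ weakly by finite sums of positive point masses in their supports. This exhibits $F$ as a locally uniform limit of functions
\[
F_l(z)=p(z)\Big(\sum_i\frac{c_{l,i}}{z-t_{l,i}}-s\Big),\qquad c_{l,i}\,p(t_{l,i})\le0.
\]
For large $l$, Lemma~\ref{lem:rational} gives $F_l=q_lh_l$. Moving a positive constant between the factors, we may assume that the coefficient vector of $q_l$ has norm $1$. Along a subsequence, $q_l$ tends to a non-zero polynomial $q\ge0$ of degree at most $2k$.

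Away from the zeros of $q$ we have $h_l\to h:=F/q$. So $h$ is meromorphic on $\C^+$ with $\im h\ge0$, which excludes poles, and $h$ is a Herglotz function. Finally, $F(\I T)\sim-\zeta(\I T)^{2k}$ and $h(\I T)=O(T)$. As $\deg q$ is even, it must equal $2k$. Then $h(\I T)$ tends to a positive multiple of $-\zeta$, which is not real.
\end{proof}

\begin{definition}[Contact index]
Call an odd integer $\ell\ge1$ \emph{admissible} at $x\in\R$ if
\[
\lim_{\eps\downarrow0}\frac{F(x+\I\eps)}{(\I\eps)^{\ell}}\quad\text{exists and lies in }(-\infty,0].
\]
Let $d(x)$ be the number of admissible $\ell$ that exceed the order of vanishing of $p$ at $x$.
\end{definition}

\begin{theorem}[Exact count at a level with finitely many crossings]\label{thm:count}
Let $\mu$ be a non-zero finite positive Borel measure on $\R$, and let $y>0$ satisfy $k(y)<\infty$. Then for every $s\in\R$,
\begin{equation}\label{eq:count}
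n_y(s)=k(y)-\#\{j:A_j\ge s\}-\#\{j:B_j\le s\}-\sum_{x\in\R}d(x).
\end{equation}
Moreover, $d(x)=0$ unless $x\in Z_y$ and $H(x)=s$. In particular,
\begin{equation}\label{eq:signed}
n_y(s)\le c_y(s):=\#\{j:A_j<s\}-\#\{j:B_j\le s\},
\end{equation}
with equality for every $s\notin H(Z_y)$.
\end{theorem}

\begin{proof}
Write $F=qh$ as in Proposition~\ref{prop:factor}, and let $2m(x)$ be the order of vanishing of $q$ at $x\in\R$. Neither $p$ nor $h$ vanishes in $\C^+$, so $n_y(s)$ is the number of zeros of $q$ there. Since $q$ is real and of degree $2k$,
\begin{equation}\label{eq:km}
n_y(s)=k-\sum_{x\in\R}m(x).
\end{equation}

We claim that, for odd $\ell\ge1$,
\begin{equation}\label{eq:langer}
\ell\text{ is admissible at }x\iff\ell<2m(x).
\end{equation}
Evaluate all functions at $x+\I\eps$, and note that $q\sim c(\I\eps)^{2m}$ with $m=m(x)$ and $c>0$. If $\ell<2m$, then
\[
\frac{F}{(\I\eps)^\ell}=\frac{q}{(\I\eps)^{\ell+1}}\cdot\I\eps h.
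\]
The first factor tends to $c$ or $0$, so $\ell$ is admissible by Lemma~\ref{lem:herglotz}. Suppose instead that $\ell>2m$ and that $F/(\I\eps)^\ell$ has a finite limit $L$. Then $h/(\I\eps)$ tends to $L/c$ if $\ell=2m+1$, and to $0$ otherwise. But $\re\big(h/(\I\eps)\big)=\im h/\eps$ has a positive limit. Hence $\ell=2m+1$ and $\re L>0$, so $\ell$ is not admissible. This proves \eqref{eq:langer}.

Thus $m(x)$ is the number of admissible integers at $x$. We compare it with $d(x)$ in three cases.
\begin{itemize}
\item If $p(x)\ne0$, then $m(x)=d(x)$.
\item If $x$ is a simple zero of $p$, then $m(x)-d(x)$ is $1$ when $\ell=1$ is admissible, and $0$ otherwise. Here $F/(\I\eps)=(p'(x)+o(1))(G-\zeta)$, and $p'(a_j)<0<p'(b_j)$. By Lemma~\ref{lem:endpoints}, $\ell=1$ is admissible at $a_j$ exactly when $A_j\ge s$, and at $b_j$ exactly when $B_j\le s$.
\item If $x=a_j=b_j$, then $F/(\I\eps)\to\frac12p''(x)\mu(\{x\})>0$. By \eqref{eq:langer}, $m(x)=d(x)=0$. As $A_j=-\infty$ and $B_j=+\infty$, the index $j$ belongs to neither set in \eqref{eq:count}.
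\end{itemize}
Substituting into \eqref{eq:km} gives \eqref{eq:count}.

It remains to locate the points with $d(x)\ge1$. If $p(x)\ne0$, then $\ell=1$ is admissible by \eqref{eq:langer}, so $G(x+\I\eps)-\zeta=O(\eps)$. Taking imaginary parts,
\[
\int\frac{\dd\sigma(t)}{(x-t)^2+\eps^2}=O(1).
\]
Since $\sigma$ has one sign near $x$, monotone convergence gives $x\in Z_y$. Lemma~\ref{lem:endpoints}(i) then gives $H(x)=s$.

If $x$ is a simple zero of $p$, then $\ell=3$ is admissible, so $G(x+\I\eps)-\zeta=O(\eps^2)$. By Lemma~\ref{lem:endpoints}, the hypothesis of its part (i) holds at $x$, and $H(x)=s$. Lebesgue measure contributes nothing to the principal value of an odd kernel, so
\[
\int\frac{\dd\sigma(t)}{(x-t)\big((x-t)^2+\eps^2\big)}=\frac{H(x)-\re G(x+\I\eps)}{\eps^2}=O(1).
\]
Since $(x-t)\dd\sigma(t)$ has one sign near $x$, the function $|x-t|^{-3}$ is $|\sigma|$-integrable. Again $x\in Z_y$.
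\end{proof}

Together with Lemma~\ref{lem:lsc}, this gives a horizontal line test for all measures.

\begin{corollary}\label{cor:line}
For every non-zero finite positive Borel measure $\mu$ and every $y>0$, we have $V_y\le k(y)$. Hence $V(\mu)\le\sup_{y\in D}k(y)$ for every dense set $D\subset(0,\infty)$.
\end{corollary}

\begin{remark}\label{rem:CO}
Corollary~\ref{cor:line} implies \eqref{eq:CO}. For the densities of \cite{CO}, the number $C(y)$ counts the components of the set of $x$ for which $y$ lies between $\rho(x-)$ and $\rho(x+)$. Suppose $C(y)<\infty$. On that set, $\rho=y$ almost everywhere. On each of the $C(y)+1$ complementary intervals, $\rho-y$ has one sign almost everywhere, and this sign is negative on the two unbounded intervals. The sign changes at most $C(y)$ times, so $k(y)\le C(y)/2$.
\end{remark}

We next show that contact points can be ignored when computing the valence. Call $y$ \emph{regular} if $k(y)<\infty$ and $\{\rho=y\}$ has Lebesgue measure zero. The second condition fails for at most countably many $y$.

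\begin{lemma}\label{lem:null}
If $y$ is regular, then $H(Z_y)$ has Lebesgue measure zero.
\end{lemma}

\begin{proof}
At $x\in Z_y$ we have $|\sigma|([x-r,x+r])=O(r^2)$ as $r\downarrow0$. The derivative of $|\sigma|$ equals $|\rho-y|>0$ almost everywhere, so $Z_y$ is a null set. For $x\in Z_y$ we have $H(x)=\lim_{R\to\infty}\int_{[-R,R]}(x-t)^{-1}\dd\sigma(t)$, and therefore
\[
H(x)-H(x')=(x'-x)\int\frac{\dd\sigma(t)}{(x-t)(x'-t)}\qquad(x,x'\in Z_y).
\]
By the Cauchy--Schwarz inequality, $H$ is Lipschitz on each of the sets $\{x:\int(x-t)^{-2}\dd|\sigma|(t)\le M\}$, $M=1,2,\dots$. These null sets cover $Z_y$, and their images are null.
\end{proof}

Let $A_{(1)}\le\dots\le A_{(k)}$ and $B_{(1)}\le\dots\le B_{(k)}$ be the $A_j$ and the $B_j$ in increasing order.

\begin{theorem}[Interlacing test]\label{thm:interlace}
Let $y$ be regular and let $N\ge0$ be an integer. Then $V_y=\max_sc_y(s)$, and $V_y\le N$ if and only if
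\begin{equation}\label{eq:interlace}
B_{(j)}\le A_{(j+N)}\qquad\text{for }1\le j\le k(y)-N.
\end{equation}
If the regular levels are dense in $(0,\infty)$, then $V(\mu)\le N$ if and only if \eqref{eq:interlace} holds at every regular level.
\end{theorem}

\begin{proof}
The function $c_y$ is lower semicontinuous and takes finitely many values, so it attains its maximum on a non-empty open set. By Lemma~\ref{lem:null}, that set contains a point where \eqref{eq:signed} is an equality. Hence $V_y=\max c_y$.

If $A_{(j+N)}<s<B_{(j)}$, then $c_y(s)\ge(j+N)-(j-1)=N+1$. Conversely, suppose $c_y(s)\ge N+1$, and put $j=1+\#\{i:B_i\le s\}$. At least $j+N$ of the $A_i$ are less than $s$, so $j+N\le k(y)$ and $A_{(j+N)}<s<B_{(j)}$. The last assertion follows from Lemma~\ref{lem:lsc}.
\end{proof}

By Remark~\ref{rem:CO}, regular levels are dense whenever \eqref{eq:CO} gives a finite bound. By the coarea formula, they are also dense if $\rho$ has bounded variation and the singular part of $\mu$ consists of finitely many atoms. At a regular level with $k(y)\ge1$, Theorem~\ref{thm:interlace} has two simple consequences.
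\begin{itemize}
\item The bound $V_y\le k(y)$ is attained if and only if $\max_jA_j<\min_jB_j$.
\item Taking $s$ large and negative gives $V_y\ge\#\{j:A_j=-\infty\}$. In particular, the valence is at least the number of upward jumps of $\rho$ strictly across $y$. The same holds for downward jumps.
\end{itemize}

\section{Counts for arbitrary measures}\label{sec:general}

We now drop the assumption $k(y)<\infty$. The crossing points are replaced by the weight
\[
\Theta_y(x)=\min\big(T^+(x),T^-(x)\big),\qquad T^\pm(x)=\int\frac{\dd\sigma^\pm(t)}{(x-t)^2}\in[0,\infty].
\]
Let $P_z(x)=\im z/(\pi|x-z|^2)$ be the Poisson kernel, and adopt the convention $0\cdot\infty=0$. The key fact is that sweeping all inverses of the line $\im\zeta=-\pi y$ onto $\R$ produces exactly $\Theta_y$.

\begin{proposition}\label{prop:sweep}
For every non-zero finite positive Borel measure $\mu$, every $y>0$ and every $x\in\R$,
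\begin{equation}\label{eq:sweep}
\int_\R\ \sum_{z:\,G(z)=s-\I\pi y}P_z(x)\dd s=\Theta_y(x).
\end{equation}
\end{proposition}

\begin{proof}
On $\C^+$ define
\[
u^\pm(z)=\int P_z\dd\sigma^\pm,\qquad v=u^+-u^-=-\frac1\pi\im(G+\I\pi y),\qquad U=\min(u^+,u^-).
\]
The function $U=u^+-\max(v,0)$ is continuous, non-negative and superharmonic. Let $\nu=-\Delta U=\Delta\max(v,0)$ be its Riesz measure. Where $G'\ne0$ we may use $G$ as a local coordinate, and we find that $\nu$ is the measure $\pi^{-1}|G'(z)|\,|\mathrm{d}z|$ on $\{v=0\}$. The zeros of $G'$ are countable, and they carry no mass because $U$ is finite. Changing variables along the arcs of $\{v=0\}$ shows that the left side of \eqref{eq:sweep} equals $\pi\int P_w(x)\dd\nu(w)$.

The greatest harmonic minorant of $U$ is non-negative and lies below both $u^+$ and $u^-$. Its representing measure on $\R\cup\{\infty\}$ therefore lies below both $\sigma^+$ and $\sigma^-$. These are mutually singular, so the minorant is zero. By the Riesz decomposition theorem \cite[Section 4.5]{Ransford}, a non-negative superharmonic function is the sum of its greatest harmonic minorant and the Green potential of its Riesz measure. Hence
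\begin{equation}\label{eq:green}
U(z)=\int g(z,w)\dd\nu(w),\qquad g(z,w)=\frac1{2\pi}\log\Big|\frac{z-\bar w}{z-w}\Big|.
\end{equation}

By translation we may take $x=0$. We compute in two ways the limit, as $r\downarrow0$, of
\[
M(r)=\frac2r\int_0^\pi U(re^{\I\theta})\sin\theta\dd\theta.
\]
For $w=Re^{\I\omega}$, expanding the logarithm gives the sine series
\[
g(re^{\I\theta},w)=\frac1\pi\sum_{j\ge1}\frac1j\min\Big(\frac rR,\frac Rr\Big)^{j}\sin j\theta\,\sin j\omega.
\]
Only $j=1$ contributes to $M(r)$. So \eqref{eq:green}, Tonelli's theorem and monotone convergence give
\[
M(r)=\pi\int P_w(0)\min\Big(1,\frac{|w|^2}{r^2}\Big)\dd\nu(w)\longrightarrow\pi\int P_w(0)\dd\nu(w).
\]

On the other hand, the definition of $U$ gives
\[
M(r)=\frac2\pi\int_0^\pi\sin^2\theta\,\Big(\min_\pm\int\frac{\dd\sigma^\pm(t)}{|re^{\I\theta}-t|^2}\Big)\dd\theta.
\]
Note that $|re^{\I\theta}-t|\ge|t|\sin\theta$. For fixed $\theta\in(0,\pi)$, each inner integral therefore tends to $T^\pm(0)$, by dominated convergence if this value is finite and by Fatou's lemma otherwise. The outer integrand thus tends to $\Theta_y(0)\sin^2\theta$. By the same inequality it is at most $\Theta_y(0)$. Using dominated convergence or Fatou's lemma once more, we obtain $M(r)\to\Theta_y(0)$.
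\end{proof}

\begin{theorem}[Integrated count]\label{thm:mean}
Let $\mu$ be a non-zero finite positive Borel measure on $\R$, and let $y>0$. Let $\phi\ge0$ be bounded and continuous on $\C^-\cup\R$, and harmonic on $\C^-$. Then, as an identity in $[0,\infty]$,
\begin{equation}\label{eq:mean}
\int_\R\phi(s-\I\pi y)\,n_y(s)\dd s=\int_\R\phi\big(G^+(x)\big)\,\Theta_y(x)\dd x.
\end{equation}
In particular, $\int n_y(s)\dd s=\int\Theta_y(x)\dd x$.
\end{theorem}

\begin{proof}
The function $\phi\circ G$ is bounded and harmonic on $\C^+$, so $\phi(G(z))=\int\phi(G^+(x))P_z(x)\dd x$. Multiply \eqref{eq:sweep} by $\phi(G^+(x))$, integrate in $x$, and apply Tonelli's theorem.
\end{proof}

\begin{remark}
Suppose that $\mu$ is absolutely continuous and $\{\rho=y\}$ is a null set. Then $T^+=\infty$ almost everywhere on $\{\rho>y\}$, and $T^-=\infty$ almost everywhere on $\{\rho<y\}$. Hence
\[
\int_\R n_y(s)\dd s=\iint_{\rho(x)>y>\rho(t)}\frac{\rho(x)-\rho(t)}{(x-t)^2}\dd x\dd t.
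\]
If the right side is finite, almost every point of the line has finitely many inverses, however often $\rho$ crosses $y$. Integrating over $y$ recovers the formula of Douglas \cite{Douglas} for the Dirichlet integral, which Theorem~\ref{thm:mean} thus refines level by level.
\end{remark}

To recover $n_y$ itself, we choose test functions that concentrate at one point of the line. For $\Lambda>0$ and $w\in\C$, let
\[
K_\Lambda(w)=\frac1\pi\re\int_0^\Lambda\Big(1-\frac\lambda\Lambda\Big)e^{-\I\lambda w}\dd\lambda
=\frac1\pi\re\Big(\frac1{\I w}+\frac{1-e^{-\I\Lambda w}}{\Lambda w^2}\Big).
\]
This function is harmonic on $\C$. On $\R$ it is the Fej\'er kernel $(1-\cos\Lambda w)/(\pi\Lambda w^2)$, which is non-negative and has integral $1$.

\begin{theorem}[Valence of an arbitrary measure]\label{thm:general}
Let $\mu$ be a non-zero finite positive Borel measure on $\R$. For $y>0$ put
\[
W(y)=\int_\R\frac{1+\pi\rho(x)}{H(x)^2+(1+\pi\rho(x))^2}\,\Theta_y(x)\dd x.
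\]
\begin{enumerate}
\item[(i)] If $W(y)=\infty$, then $V_y=\infty$.
\item[(ii)] If $W(y)<\infty$, then the integral
\[
Q(s,y,\Lambda)=\int_\R K_\Lambda\big(H(x)-s+\I\pi(y-\rho(x))\big)\,\Theta_y(x)\dd x
\]
converges absolutely for all $s\in\R$ and $\Lambda>0$, and
\[
n_y(s)=\lim_{\Lambda\to\infty}Q(s,y,\Lambda)\ \text{ for almost every }s,
\qquad
V_y=\sup_{s,\Lambda}Q(s,y,\Lambda).
\]
\end{enumerate}
Consequently, $V(\mu)=\infty$ if $W(y)=\infty$ for some $y$, and otherwise $V(\mu)=\sup_{s,y,\Lambda}Q(s,y,\Lambda)$.
\end{theorem}

\begin{proof}
The function $\phi_0(w)=\im\frac1{w-\I}=\frac{1-\im w}{|w-\I|^2}$ is positive, bounded and harmonic on the closed lower half-plane. By \eqref{eq:mean},
\begin{equation}\label{eq:W}
W(y)=\int_\R\frac{1+\pi y}{t^2+(1+\pi y)^2}\,n_y(t)\dd t\le\pi V_y.
\end{equation}
This proves (i).

Now suppose $W(y)<\infty$. Fix $\zeta=s-\I\pi y$ and $\Lambda$, and let $\phi(w)=K_\Lambda(w-\zeta)$. For $\im w\le0$ and $w\ne\zeta$,
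\[
|\phi(w)|\le\frac{|\im w|+\pi y+(1+e^{\pi y\Lambda})/\Lambda}{\pi|w-\zeta|^2}.
\]
As $\phi$ is continuous, it follows that $|\phi|\le c\phi_0$ on the closed lower half-plane, for some constant $c$. This gives the absolute convergence. Apply \eqref{eq:mean} to $c\phi_0+\phi$ and to $c\phi_0$, and subtract. The result is
\[
Q(s,y,\Lambda)=\int_\R K_\Lambda(t-s)\,n_y(t)\dd t.
\]
In particular, $Q\le V_y$.

By \eqref{eq:W}, the function $n_y(t)/(1+t^2)$ is integrable. The region $|t-s|>1$ therefore contributes $O(1/\Lambda)$ to the last integral. The Fej\'er--Lebesgue theorem now shows that $Q(s,y,\Lambda)\to n_y(s)$ at every Lebesgue point $s$ of $n_y$.

Finally, let $N\le V_y$ be an integer. The set $\{n_y\ge N\}$ is non-empty, and it is open by Lemma~\ref{lem:lsc}. It thus contains a Lebesgue point, so $\sup_{s,\Lambda}Q\ge N$. This proves (ii). The formula for $V(\mu)$ follows from Lemma~\ref{lem:lsc}.
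\end{proof}

\section{Sharpness and examples}\label{sec:examples}

\subsection{Densities of a given shape}

The bound \eqref{eq:CO} is unchanged when $\rho$ is composed with an increasing homeomorphism of $\R$. For continuous compactly supported densities, no bound with this invariance can improve on Corollary~\ref{cor:line}, and yet such a bound can be arbitrarily far from the valence. We do not normalise the mass below, since scaling $\mu$ does not affect $V(\mu)$.

\begin{proposition}\label{prop:shape}
Let $\rho\not\equiv0$ be continuous, non-negative and compactly supported. Then
\[
\sup_\tau V(\rho\circ\tau\dd x)=\sup_{y>0}k(y),
\]
where $\tau$ ranges over the increasing diffeomorphisms of $\R$. If $\{\rho>0\}$ is an interval, there is also an increasing homeomorphism $\tau$ with $V(\rho\circ\tau\dd x)=1$.
\end{proposition}

\begin{proof}
For such $\rho$, the number $k(y)$ is the supremum of those $m$ for which there are points $t_0<\dots<t_{2m}$ with $\rho(t_j)<y$ for even $j$ and $\rho(t_j)>y$ for odd $j$. It is thus invariant under $\tau$, and Corollary~\ref{cor:line} gives the inequality $\le$.

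Conversely, take such points with $m\ge1$ and with the support of $\rho$ inside $(t_0,t_{2m})$. Divide $[t_0,t_{2m}]$ into consecutive intervals $J_0,\dots,J_{2m}$ of equal length. Choose increasing diffeomorphisms $\tau_l$, equal to the identity outside $[t_0,t_{2m}]$, that converge to $t_j$ in the interior of $J_j$. Then $\rho\circ\tau_l$ converges in $L^1$ to the step function $\sum_j\rho(t_j)\mathbf 1_{J_j}$. At level $y$, this step function has $m$ excursions and no contact points, and all its $A_j$ and $B_j$ are infinite. Theorem~\ref{thm:count} gives $n_y\equiv m$ for it. By Lemma~\ref{lem:lsc}, $V(\rho\circ\tau_l\dd x)\ge m$ for large $l$.

For the last claim, we may assume that $\{\rho>0\}=(-1,1)$. Let $f$ map $(\C\cup\{\infty\})\setminus[-1,1]$ conformally onto the Jordan domain $\Omega=\{w:|\im w|<\pi\rho(\re w)\}$, with $f(z)\sim c/z$ at infinity and $c>0$. By uniqueness, $f$ commutes with conjugation, and it maps $\C^+$ onto $\Omega\cap\C^-$. By Carath\'eodory's theorem, its boundary values $f^+$ from above map $[-1,1]$ homeomorphically onto the lower arc of $\partial\Omega$, with $f^+(\pm1)=\pm1$. So $\tau=\re f^+$, extended by the identity, is an increasing homeomorphism, and $\im f^+=-\pi\rho\circ\tau$. By Cauchy's formula, the univalent function $f$ is the Stieltjes transform of $\rho\circ\tau\dd x$.
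\end{proof}

\begin{example}
Let $\psi\in C_c^\infty(-1,1)$ equal $e^{-1/x^2}\sin(1/x)$ near $0$. Let $\rho=\frac12+\eta\psi$ on $[-1,1]$, with $\eta>0$ small. This density is covered by \cite[Theorem 4.3]{CO}, but the right side of \eqref{eq:CO} is infinite, because $C(y)\to\infty$ as $y\to\frac12$. However, $H'(x)=(1-x^2)^{-1}+O(\eta)>0$ on $(-1,1)$. Hence $A_1<B_1<A_2<\dots$ at every regular level, and Theorem~\ref{thm:interlace} gives $V(\mu)=1$.
\end{example}

\subsection{Jacobi measures}

Let $\mu$ be the probability measure on $[-1,1]$ with density proportional to $(1-x)^\alpha(1+x)^\beta$, where $\alpha,\beta>-1$. When both exponents are negative, \eqref{eq:CO} gives $V(\mu)\le2$. In \cite[Remark 4.4.1]{CO}, failure of univalence is observed numerically at $\alpha=\beta=-0.7$. We show that
\[
V(\mu)=\begin{cases}1,&\alpha+\beta\ge-1,\\2,&\alpha+\beta<-1,\end{cases}
\]
and identify the non-real points with two inverses. The univalent case can also be deduced from known results on starlike hypergeometric functions \cite{Kustner,RSS}.

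If one exponent is non-negative, then $\alpha+\beta>-1$ and $k(y)\le1$ for all $y$. So let $\alpha,\beta<0$. Then $\rho$ is strictly convex on $(-1,1)$ and blows up at both ends. For $y\le\min_{(-1,1)}\rho$ we have $k(y)=1$. For larger $y$, the excursions are $[-1,b_1]$ and $[a_2,1]$, with $A_1=-\infty$, $B_2=+\infty$ and $Z_y=\emptyset$. Theorem~\ref{thm:count} gives, for all $s$,
\[
n_y(s)=1+\mathbf 1_{\{A_2<s\}}-\mathbf 1_{\{B_1\le s\}}.
\]
There are two inverses precisely when $A_2<s<B_1$.

To compare $A_2$ with $B_1$, put $\kappa=\alpha+\beta+1$ and $L(x)=\beta-\alpha-(\kappa+1)x$. Then $((1-x^2)\rho)'=L\rho$, and $(1-x^2)\rho$ vanishes at $\pm1$. Taking Stieltjes transforms of both sides gives $((1-z^2)G)'=LG+\kappa$. Since $G$ continues analytically across $(-1,1)$ from above, $H$ satisfies the same equation there. Therefore $(H/\rho)'=\kappa/((1-x^2)\rho)$. As $\rho(b_1)=\rho(a_2)=y$,
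\[
A_2-B_1=\kappa\,y\int_{b_1}^{a_2}\frac{\dd x}{(1-x^2)\rho(x)}.
\]
The interval $(A_2,B_1)$ is thus non-empty exactly when $\kappa<0$. The arcsine law lies on the borderline $\kappa=0$.

\subsection{Marchenko--Pastur distributions}

For $0<c<1$, let $\mu$ have an atom of mass $1-c$ at $0$, and density $\sqrt{(b-x)(x-a)}/(2\pi x)$ on $[a,b]$, where $a=(1-\sqrt c)^2$ and $b=(1+\sqrt c)^2$. The bounds of \cite{CO} give $V(\mu)\le2$, although the explicit inverse recorded there shows that $V(\mu)=1$.

The interlacing test gives the correct value. The density is unimodal, so $k(y)=1$ for $y\ge\max\rho$. For smaller $y$, the excursions are $\{0\}$ and an interval $[a_2,b_2]\subset(a,b)$. On $(a,b)$, the function $H(x)=\frac12+\frac{1-c}{2x}$ is decreasing. Hence $B_{(1)}=B_2<A_2=A_{(2)}$, and Theorem~\ref{thm:interlace} yields $V(\mu)=1$.

\section{Conclusion}

At a level that is crossed finitely often, the horizontal line test is the first term of an exact formula. The other terms come from the Hilbert transform at the crossings and from points of tangency. Where these terms can be evaluated, a root-finding method can be stopped once it has certified the predicted number of roots. An upper bound allows this only when it is attained. For arbitrary finite positive measures, the weight $\Theta_y$ takes the place of the crossings and, together with $\rho$ and $H$, determines the valence. The kernel in Theorem~\ref{thm:general} grows exponentially in $\Lambda$ where $\rho<y$, and we have not studied how to evaluate that formula stably.

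\end{document}
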